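# General Integer Programming: Corner Polyhedra Have Polylogarithmic Diameter

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove the following bounds on the number of edge steps needed to pass between two vertices of an integer hull.

- Every corner polyhedron of a group of order $D$ has diameter $\mathcal O(\log^2 D)$, whatever the number of variables. The bound is $\mathcal O(\log D)$, which is tight, if a bounded number of the columns generate the group.
- A path of length $\mathcal O(\log^2 D)$ between two given vertices can be found in polynomial time from an augmentation oracle.
- For every integral matrix $A$ of full row rank and almost all right–hand sides $b$, the integer hull of $P=\{x\ge 0: Ax=b\}$ has diameter $\mathcal O((1+\operatorname{diam}P)\log^2 (2\Delta))$. Here $\Delta$ is the largest absolute value of a basis determinant.

Mixed–integer corner polyhedra also have diameter polynomial in their encoding length. The paths need not be monotone with respect to a fixed objective function.

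## 1 Introduction

We show that the diameter of Gomory's corner polyhedra is bounded by a polynomial in the logarithm of the group order. Let $G$ be a finite abelian group of order $D$, generated by $g_1,\dots,g_n$, and let $g_0\in G$. The *group problem* asks to minimize a linear function over

$$\mathcal F=\Big\{x\in\mathbb Z^n_+ : \sum_{j=1}^n x_jg_j=g_0\Big\},$$

and $Q=\operatorname{conv}\mathcal F$ is its *corner polyhedron* [Gom69]. It arises from an integer program in equation form when the sign constraints on the basic variables are dropped. The *diameter* of a pointed polyhedron is that of the graph formed by its vertices and bounded edges.

Our interest in this graph comes from primal algorithms. For 0/1–programs, Schulz, Weismantel, and Ziegler [SWZ95] proved that optimization is equivalent to the following task.

> **The Augmentation Problem (AUG)**
> On input $c\in\mathbb Z^n$ and $x\in\mathcal F$, return some $y\in\mathcal F$ with $cy<cx$, or report that $x$ minimizes $c$ on $\mathcal F$.

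They also showed that one may insist on *irreducible* steps. A step $z$ at $x$ is irreducible if it is not a sign–compatible sum of two nonzero steps that are both feasible at $x$. The shortest feasible step from a vertex along an edge is always irreducible, because the edge spans an extreme ray of the cone of feasible directions. An edge path is therefore a sequence of irreducible directions, each followed as far as possible, that visits only vertices.

> **The Edge Path Problem (PATH)**
> On input two vertices $u,v$ of $Q$, return a path from $u$ to $v$ in the graph of $Q$.

In the 0/1–case short paths exist by a theorem of Naddef [Nad89]. For general integer variables the published bounds that we know are exponential in the input size. A lattice polytope in $[0,K]^n$ has diameter at most $nK$ [KO92], and paths of length polynomial in $n$ and $K$ can be constructed [DM22]. A vertex of $Q$, however, may have a coordinate as large as $D-1$. The bounds on the number of vertices of an integer hull [HL83, CHKM92] are polynomial only in fixed dimension. Unboundedness is a further obstacle: Black [Bla26] constructed unbounded polyhedra with 0/1–vertices and exponential diameter.

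All logarithms written $\log$ are to base 2.

**Theorem 1.1** *Suppose that $k$ of the elements $g_1,\dots,g_n$ generate $G$. Then*

$$\operatorname{diam}Q\le 88\,k\log D .$$

*In particular, $\operatorname{diam}Q\le 88\log^2D$ always holds. Given $G$, $g_0,\dots,g_n$, and an oracle for* (AUG)*, the problem* (PATH) *can be solved in oracle–polynomial time by a path with at most $88\log^2D$ edges.*

For $k=1$ and infinitely many $D$ the diameter can be at least $\frac12\log D$ (Proposition 2.6). Note that $k=1$ is possible whenever $D$ is prime.

Theorem 1.1 carries over to integer programs in the range of Gomory's asymptotic theory [Gom65]. Let $A\in\mathbb Z^{s\times n}$ have rank $s$, and let $\Delta$ be the largest absolute value of an $s\times s$ subdeterminant. We call $b\in\mathbb Z^s$ *deep* if, for every basis $B$ with $A_B^{-1}b\ge0$, all entries of $A_B^{-1}b$ are at least $\Delta$.

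**Theorem 1.2** *Let $b$ be deep, let $P=\{x\in\mathbb R^n_+:Ax=b\}$, and assume that $P_I=\operatorname{conv}(P\cap\mathbb Z^n)$ is nonempty. Then*

$$\operatorname{diam}P_I\le(\operatorname{diam}P+1)\,(88\log^2\Delta+1).$$

*In every cube $b^0+\{1,\dots,R\}^s$ with $b^0\in\mathbb Z^s$, the fraction of vectors that are not deep is at most $s\binom ns\Delta^2/R$.*

Thus, for almost all right–hand sides, integrality increases the diameter by at most a factor polynomial in the encoding length of $A$. Finally, we allow continuous variables, as in the corner relaxations used for multi–row cuts (see, e.g., [ALWW07]).

**Theorem 1.3** *Let $W\in\mathbb Z^{s\times n}$, $r\in\mathbb Z^s$, and let $M$ be a positive integer. If $\{x\in\mathbb R^n_+: Wx-r\in M\mathbb Z^s\}$ is nonempty, then the diameter of its convex hull is bounded by a polynomial in the encoding length of $W$ and $M$.*

An integrality condition on $x_j$ is expressed here by the row $Me_j$ with right–hand side $0$.

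Our paths are in general not monotone, and the algorithm needs both endpoints. We do not prove that optimization reduces to (AUG) for general integer programs. Such a reduction is known for a stronger, *directed* augmentation oracle [SW02].

Section 2 contains the diameter bound and Section 3 the algorithm. Theorems 1.2 and 1.3 are proved in Sections 4 and 5. For polyhedra and lattices see [Sch86], and for the conventions on oracles see [GLS88].

## 2 A Short Path in Every Corner Polyhedron

In this section we connect every vertex of $Q$ to one distinguished vertex. We factor out the generators of $G$ one at a time. First we walk in each quotient, and bound the sum of the logarithms of all step lengths by $\mathcal O(\log D)$. Then we carry these walks back to $Q$.

We may assume $D\ge2$. Since $\mathcal F=(\mathcal F\cap[0,D-1]^n)+D\mathbb Z^n_+$, the set $Q$ is a polyhedron with recession cone $\mathbb R^n_+$. We begin with an inequality of Gomory [Gom69].

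**Lemma 2.1** *Every vertex $x$ of $Q$ satisfies $\prod_j(1+x_j)\le D$. In particular, $\sum_jx_j\le D-1$.*

*Proof.* Otherwise two distinct integral vectors $y,y'$ with $0\le y,y'\le x$ satisfy $\sum y_jg_j=\sum y'_jg_j$. Then both points $x\pm(y-y')$ belong to $\mathcal F$. □

Number the variables so that $g_1,\dots,g_k$ generate $G$. For $i=0,\dots,k$ let $G_i=G/\langle g_1,\dots,g_i\rangle$, and put

$$\mathcal F_i=\Big\{(x_{i+1},\dots,x_n)\in\mathbb Z_+^{n-i}:\ \sum_{j>i}x_jg_j=g_0\text{ in }G_i\Big\},\qquad Q_i=\operatorname{conv}\mathcal F_i .$$

Each $Q_i$ is a corner polyhedron of a group of order at most $D$. We have $Q_0=Q$, and $Q_k$ is an orthant with the single vertex $0$.

Let $L_i$ be the lattice of integral vectors $z$ with $\sum_{j>i}z_jg_j=0$ in $G_i$. For a bounded edge $[x,y]$ of $Q_i$ we write $y-x=az$, with $z$ primitive in $L_i$ and $a$ a positive integer. We call $a$ the *lattice length* of the edge.

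Let $\pi$ delete the coordinate $x_i$. It maps $\mathcal F_{i-1}$ onto $\mathcal F_i$, and hence $Q_{i-1}$ onto $Q_i$. For $w\in\mathcal F_i$, the values $x_i$ with $(x_i,w)\in\mathcal F_{i-1}$ are the nonnegative members of one residue class modulo $d_i$, the order of $g_i$ in $G_{i-1}$. The point $(x_i,w)$ with the least such $x_i$ is the *lift* of $w$.

The preimage in $Q_{i-1}$ of a face of $Q_i$ is a face. In particular, the preimage of a vertex $w$ is a half–line, and its endpoint, the lift of $w$, is a vertex of $Q_{i-1}$. Lifting $i$ times gives a vertex of $Q$, the *full lift* of $w$.

### 2.1 Descent with One Free Variable

Fix $1\le i\le k$ and a vertex $x$ of $Q_{i-1}$. Consider the potential and the linear function

$$\Phi_i(y)=\sum_{j>i}\log(1+y_j),\qquad h(y)=\sum_{j>i}\frac{y_j}{1+x_j}.$$

Neither depends on $y_i$. To break ties in $h$ we define the objective function $c=c(i,x)$ by

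$$c_i=0,\qquad c_j=\frac1{1+x_j}+D^{-j}\quad(j>i).$$

By Lemma 2.1, distinct values of $h$ at integral points differ by at least $1/D$. On $\{0,\dots,D-1\}^{n-i}$ the function $\sum_{j>i}D^{-j}y_j$ is injective with values in $[0,1/D)$. Hence $c$ is injective on this box, and there $cy<cy'$ implies $h(y)\le h(y')$.

Weighting a variable by the reciprocal of its distance to a bound is familiar from geometric scaling [SW02]. The gap between a logarithmic potential and its tangent, which we exploit next, is also used by Bhardwaj and Narayanan [BN26] to bound the split rank.

**Lemma 2.2**

(a) *If $x$ minimizes $c$ over $Q_{i-1}$, then $\pi(x)$ is a vertex of $Q_i$ and $x$ is its lift.*

(b) *Otherwise $x$ has a neighbor $y$ in $Q_{i-1}$ with $cy<cx$. For every such neighbor,*
$$\Phi_i(x)-\Phi_i(y)\ge\tfrac14\log(1+a),$$
*where $a$ is the lattice length of $[x,y]$.*

*Proof.* (a) The point $\pi(x)$ minimizes $c$ over $Q_i$. As $c_j>0$ for $j>i$, the optimal face of $Q_i$ is bounded. Its vertices lie in the box on which $c$ is injective, so this face is the single vertex $\pi(x)$. The only vertex of $Q_{i-1}$ above it is its lift.

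(b) Some edge at $x$ strictly decreases $c$. It is bounded, because $c\ge0$ and the recession cone is the nonnegative orthant.

Let $y=x+az$ be any neighbor with $cy<cx$, where $z$ is primitive. Both $x+z$ and $y-z$ are in $\mathcal F_{i-1}$. Since $x$ and $y$ are vertices, neither $x-z$ nor $y+z$ is. These two points satisfy the group equation, so there are indices $p,q$ with

$$z_p\ge1+x_p,\qquad -z_q\ge1+y_q .$$

The signs show that $p\ne q$, and so at least one of them differs from the free index $i$. Put $\rho_j=(1+y_j)/(1+x_j)$. Then $\rho_p\ge1+a$ and $\rho_q\le1/(1+a)$.

Let $\psi(\rho)=\rho-1-\ln\rho$. This function is nonnegative, decreasing on $(0,1]$, and increasing on $[1,\infty)$. From $\sum_{j>i}(\rho_j-1)=h(y)-h(x)\le0$ we obtain

$$(\Phi_i(x)-\Phi_i(y))\ln2=-\sum_{j>i}\ln\rho_j\ \ge\ \sum_{j>i}\psi(\rho_j)\ \ge\ \min\Big\{\psi(1+a),\ \psi\Big(\frac1{1+a}\Big)\Big\}.$$

For every positive integer $a$ we have $a\ge\frac54\ln(1+a)$ and $\frac a{1+a}\le\frac34\ln(1+a)$. (For the second inequality check $a=1,2$; for $a\ge3$ its right side exceeds $1$.) Thus the minimum is at least $\frac14\ln(1+a)$. □

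### 2.2 Lifting an Edge

Let $[w,w+Tz]$ be an edge of $Q_i$ of lattice length $T$. Its points in $\mathcal F_i$ are $w+tz$ for $t=0,\dots,T$. In the coordinates $t$ and $\sigma=x_i/d_i$, the points of $\mathcal F_{i-1}$ above this edge form a set

$$S=\{(t,\sigma):\ t\in\{0,\dots,T\},\ \sigma\ge0,\ \sigma-\alpha-\beta t\in\mathbb Z\}\tag{1}$$

for some $\alpha,\beta$. The vectors of $L_{i-1}$ parallel to this plane become the lattice

$$\Lambda=\{(q,\varepsilon):\ q\in\mathbb Z,\ \varepsilon-\beta q\in\mathbb Z\},$$

which has determinant $1$.

The set $\operatorname{conv}S$ is a two–dimensional face of $Q_{i-1}$. Its lower boundary is an edge path from the lift of $w$ to the lift of $w+Tz$. We call this path the *lift of the edge*. Lifting each of its edges again, and so on, gives the *full lift*, a path in $Q$.

An edge may split into several edges at each of the $i$ stages, so a direct count is exponential in $i$. We avoid this by a quantity that does not increase under lifting. Let

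$$\theta(1)=\theta(2)=0,\qquad\theta(a)=\log\frac{a-1}2\quad(a\ge3).$$

The next proof uses arguments that are classical for continued fractions.

**Lemma 2.3** *Let $\alpha,\beta$ be real, and let $a_1,\dots,a_m$ be the lattice lengths of the edges on the lower boundary of $\operatorname{conv}S$. Then*

(a) $\sum_\mu a_\mu\le T$,

(b) $m\le2\log\frac{T+2}2$,

(c) $\sum_\mu\theta(a_\mu)\le\theta(T)$.

*Proof.* Let $(q_\mu,\varepsilon_\mu)\in\Lambda$, with $q_\mu\ge1$, be the primitive direction of the $\mu$–th edge. Then $\sum a_\mu q_\mu=T$, which gives (a).

(b) Consider an edge with direction $(q,\varepsilon)$, where $\varepsilon\ge0$, and let its right endpoint $v$ have first coordinate $T-R$. As $v$ is a vertex and $v-(q,\varepsilon)\in S$, we have $v+(q,\varepsilon)\notin S$. This forces $q\ge R+1$. The left endpoint therefore has first coordinate $T-R'$ with $R'+1\ge2(R+1)$.

The edges of nonnegative slope form the right part of the boundary. If their total width is $R_0$, there are consequently at most $\log(R_0+1)$ of them. By the symmetry $t\mapsto T-t$, at most $\log(T-R_0+1)$ edges have negative slope. Concavity of the logarithm gives (b).

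(c) We first claim that an edge with direction $(q,\varepsilon)$ and lattice length $a$ satisfies

$$(a-1)\,q\,|\varepsilon|<1.\tag{2}$$

By symmetry we may assume $\varepsilon>0$. Since $(q,\varepsilon)$ is primitive and $\det\Lambda=1$, there is $(q',\varepsilon')\in\Lambda$ with $q\varepsilon'-q'\varepsilon=-1$. Adding a multiple of $(q,\varepsilon)$, we arrange that $(a-1)q\le q'<aq$.

Add $(q',\varepsilon')$ to the left endpoint of the edge. The resulting point lies vertically below the edge, at distance $1/q$, so it is not in $S$. The only condition in (1) that it can violate is $\sigma\ge0$. Hence $\varepsilon'<0$, that is, $q'\varepsilon<1$. This proves (2).

Now take two distinct edges, with lattice lengths $a,\bar a\ge3$ and directions $(q,\varepsilon),(\bar q,\bar\varepsilon)$, where $q\le\bar q$. They are not parallel, so (2) yields

$$1\le q|\bar\varepsilon|+\bar q|\varepsilon|<\frac{q}{(\bar a-1)\bar q}+\frac{\bar q}{(a-1)q}\le\frac12+\frac{\bar q}{(a-1)q}.$$

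Thus $(a-1)/2<\bar q/q$. If no edge has lattice length at least $3$, then (c) is trivial. Otherwise number those edges $1,\dots,l$ so that $q_1\le\dots\le q_l$. Then

$$\prod_{\mu=1}^l\frac{a_\mu-1}2\ \le\ \frac{q_l}{q_1}\cdot\frac{a_l-1}2\ \le\ \frac{T-1}2 ,$$

and (c) follows by taking logarithms. □

**Proposition 2.4** *The full lift of an edge of $Q_i$ of lattice length $T$ has at most $4+11\,i\,\theta(T)$ edges.*

*Proof.* By Lemma 2.3(a) the full lift has at most $T$ edges. This settles $T\le4$, and the case $i=0$ is trivial.

Let $T\ge5$ and $i\ge1$. Then $\theta(T)\ge1$ and $\frac{T+2}2\le\frac74\cdot\frac{T-1}2$. By Lemma 2.3(b), the lift to $Q_{i-1}$ has $m\le2\theta(T)+2\log\frac74\le2\theta(T)+\frac74$ edges. Hence $4m\le4+11\theta(T)$. By induction on $i$ and Lemma 2.3(c), the number of edges of the full lift is at most

$$\sum_{\mu=1}^m\big(4+11(i-1)\theta(a_\mu)\big)\le4m+11(i-1)\theta(T)\le4+11\,i\,\theta(T).\qquad□$$

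### 2.3 Assembling the Path

**Algorithm 2.5** (Path from a vertex $u$ of $Q$ to the distinguished vertex)

1. $x:=u$, and let the path consist of $u$ alone;
2. for $i=1,\dots,k$ do
3. &emsp;while $x$ does not minimize $c=c(i,x)$ over $Q_{i-1}$ do
4. &emsp;&emsp;choose a neighbor $y$ of $x$ in $Q_{i-1}$ with $cy<cx$;
5. &emsp;&emsp;append the full lift of $[x,y]$ to the path, and set $x:=y$;
6. &emsp;$x:=\pi(x)$;
7. end.

During round $i$ the point $x$ is a vertex of $Q_{i-1}$, and the path ends in its full lift. Lemma 2.2(a) shows that Step 6 passes this property on to the next round. After round $k$ we have $x=0$, the only vertex of $Q_k$. The path therefore ends in a vertex that does not depend on $u$.

By Lemma 2.1 the potential starts at $\Phi_1(u)\le\log D$. It is always nonnegative, and replacing $\Phi_i$ by $\Phi_{i+1}$ between two rounds cannot increase it. By Lemma 2.2(b) the algorithm terminates, and the lattice lengths $a$ of the edges chosen in Step 4, over *all* rounds together, satisfy

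$$\sum\log(1+a)\le4\log D .$$

By Proposition 2.4, each such edge contributes at most $4+11(k-1)\theta(a)\le11k\log(1+a)$ edges of $Q$. The path thus has at most $44k\log D$ edges. Joining the paths from two vertices gives $\operatorname{diam}Q\le88k\log D$.

To bound $k$, scan $g_1,\dots,g_n$ and keep each element that is not generated by those kept before. Every kept element at least doubles the subgroup, so $k\le\log D$ can be achieved. This proves the two diameter bounds of Theorem 1.1.

For bounded $k$ the order $\log D$ is best possible. Examples with Fibonacci numbers go back to Rubin [Rub70]; we include a version for the group problem.

**Proposition 2.6** *For infinitely many $D$ there is a corner polyhedron with $n=2$, $k=1$, and diameter at least $\frac12\log D$.*

*Proof.* Let $f_1=f_2=1,f_3=2,\dots$ be the Fibonacci numbers, let $m\ge4$ be even, and put $D=f_m$. Consider the lattice $L=\{z\in\mathbb Z^2:z_1\equiv f_{m-1}z_2 \pmod D\}$. Its strictly positive points, translated by $(-1,-1)$, form the feasible set of a group problem over $\mathbb Z_D$ with $g_1=1$.

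For odd $j<m$ let $v_j=(f_{m-j},f_j)$. Since $2f_{m-1}-f_{m-3}=D$, the vectors $v_1,v_3$ form a basis of $L$. By the recurrence $v_{j+2}=3v_j-v_{j-2}$, so does every pair $v_j,v_{j+2}$.

The linear function with value $1$ at $v_j$ and $v_{j+2}$ is therefore integral on $L$, and its coefficients are positive. Hence it is at least $1$ on all positive points of $L$, and $[v_j,v_{j+2}]$ lies in a bounded edge. By the recurrence no three consecutive points are collinear. The graph is thus a path with at least $m/2-1$ edges, and $D\le2^{m-2}$. □

## 3 An Oracle–Polynomial Time Algorithm for the Edge Path Problem

We now implement Algorithm 2.5 with an oracle for (AUG). The group is given as a product of cyclic groups, with all numbers in binary.

Hermite normal form computations yield, in polynomial time, a generating set with $k\le\log D$, bases of the lattices $L_i$, the orders $d_i$, and the lift of any point (see [Sch86]). The lift of an edge is part of the boundary of a two–dimensional integer hull, and is computable in polynomial time [Har99]. Only Steps 3 and 4 need the oracle.

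Let $x$ be a vertex of $Q_{i-1}$, and let

$$K=\{c'\ :\ c'y\ge c'x\text{ for all }y\in\mathcal F_{i-1}\}.$$

This cone is full–dimensional. Its facets are given by the inequalities $c'z\ge0$, where $z$ runs through the edge directions at $x$. It is described by $c'\ge0$ together with the inequalities for $y\in\mathcal F_{i-1}$ with entries below $D$. So its facet complexity is polynomial in $n$ and $\log D$.

The separation problem for $K$ is solved as follows. If $c'$ has a negative entry, return the corresponding sign constraint. Otherwise scale $c'$ to be integral, extend it by zeros on the first $i-1$ coordinates, and call (AUG) at the full lift of $x$.

If the oracle reports optimality, then $c'\in K$, because $\mathcal F$ projects onto $\mathcal F_{i-1}$. If it returns a better point, we reduce that point modulo $D$ and project it. As $c'\ge0$, this gives $y\in\mathcal F_{i-1}$ with $c'y<c'x$, and hence a violated inequality.

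We use the following result [GLS88, Section 6.5]. If a full–dimensional rational polyhedron with a known bound on its facet complexity is given by a strong separation oracle, then a facet inequality violated by a given exterior point can be found in oracle–polynomial time.

Apply this to $K$ and $c(i,x)$. Either $c(i,x)\in K$ and the loop in Step 3 ends, or we obtain an edge direction $z$ with $cz<0$. Scale $z$ to be primitive in $L_{i-1}$, and let $a$ be the largest integer with $x+az\ge0$. Then $y=x+az$ is a neighbor as required in Step 4.

There are at most $4\log D$ such steps, and all vertices that occur have entries below $D$. Running the algorithm from $u$ and from $v$ therefore solves (PATH) in oracle–polynomial time. Theorem 1.1 is proved.

## 4 Integer Programs with Deep Right–Hand Sides

In this section we prove Theorem 1.2. We follow a path in the graph of $P$, crossing one corner polyhedron at each of its vertices and one edge of $P_I$ for each of its edges.

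Let $b$ be deep and $P_I\neq\emptyset$. Then $P$ is nondegenerate. Its vertices correspond bijectively to the feasible bases, and adjacent vertices have bases that differ in one column. For a feasible basis $B$ with nonbasic set $N$ let

$$Q_B=\operatorname{conv}\{x\in\mathbb Z^n:\ Ax=b,\ x_N\ge0\}\ \supseteq\ P_I .$$

The map $x\mapsto x_N$ identifies $Q_B$ with a corner polyhedron. Its group is the subgroup of $\mathbb Z^s/A_B\mathbb Z^s$ generated by the nonbasic columns, which has order at most $|\det A_B|\le\Delta$. The first lemma is essentially Gomory's asymptotic theorem [Gom65].

**Lemma 4.1** *For every feasible basis $B$, the vertices and bounded edges of $Q_B$ are vertices and edges of $P_I$. Every vertex of $P_I$ is a vertex of some such $Q_B$.*

*Proof.* Let $x$ be a vertex of $Q_B$. By Lemma 2.1 the entries of $x_N$ sum to less than $|\det A_B|$. By Cramer's rule the entries of $A_B^{-1}A_N$ have absolute value at most $\Delta/|\det A_B|$. As $b$ is deep,

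$$x_B=A_B^{-1}b-A_B^{-1}A_Nx_N\ge0 .$$

So all bounded faces of $Q_B$ are contained in $P_I$. Since $P_I\subseteq Q_B$, they are faces of $P_I$.

Conversely, let $x$ be the unique minimizer of some $c$ over $P_I$. The polyhedra $P$ and $P_I$ have the same recession cone, so $c$ is bounded below on $P$. There is therefore a feasible basis $B$ with nonnegative reduced costs. Then $c$ attains its minimum over $Q_B$ at a vertex. That vertex lies in $P_I$, and so it equals $x$. □

**Lemma 4.2** *Let $B$ and $B'=(B\cup\{j\})\setminus\{l\}$ be distinct feasible bases. There are vertices $v$ of $Q_B$ and $v'$ of $Q_{B'}$ that are equal or adjacent in $P_I$.*

*Proof.* Let $J$ be the set of indices that are nonbasic for both bases, and put

$$\bar Q=\operatorname{conv}\{x_J:\ x\in\mathbb Z^n,\ Ax=b,\ x_J\ge0\}.$$

The kernel of $A$ contains an integral vector that vanishes on $J$ and is nonzero in positions $j$ and $l$. By adding a multiple of it we can make either $x_j$ or $x_l$ nonnegative. Hence both $Q_B$ and $Q_{B'}$ project onto $\bar Q$.

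Choose a vertex $w$ of $\bar Q$. Its preimages in $Q_B$ and $Q_{B'}$ are faces, and they contain vertices $v$ and $v'$, respectively. By Lemma 4.1 these are vertices of $P_I$. As $P_I$ projects into $\bar Q$, the set $\{x\in P_I:x_J=w\}$ is a face of $P_I$. It contains $v$ and $v'$ and lies on the line $\{x:Ax=b,\ x_J=w\}$. □

*Proof of Theorem 1.2.* Two given vertices of $P_I$ are vertices of $Q_B$ and $Q_{B'}$ for some feasible bases $B,B'$. Connect these bases by $m\le\operatorname{diam}P$ pivots. By Lemma 4.2 each pivot costs at most one edge of $P_I$. By Theorem 1.1 and Lemma 4.1, each of the $m+1$ corner polyhedra can be crossed with at most $88\log^2\Delta$ edges of $P_I$. This gives the diameter bound.

If $b$ is not deep, then $0\le wb<\Delta^2$ for some row $w$ of some matrix $|\det A_B|\,A_B^{-1}$. There are at most $s\binom ns$ such rows, and each is a nonzero integral vector. Fix all entries of $b$ except one in the support of $w$. At most $\Delta^2$ values of the remaining entry satisfy the inequality. Summing over the rows gives the stated fraction. □

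Any bound for linear programs can now be inserted. Improving on Kalai and Kleitman [KK92], Todd [Tod14] showed that a pointed polyhedron of dimension $d\ge1$ with $f$ facets has diameter at most $(f-d)^{\log d}$; see [LGY26] for a recent refinement. Two vertices of $P$ with bases $B,B'$ lie on the face on which all variables outside $B\cup B'$ vanish. This face has dimension $d=|B\cup B'|-s\le s$ and at most $d+s$ facets. We obtain a bound that does not depend on the number of variables.

**Corollary 4.3** *If $b$ is deep and $P_I\ne\emptyset$, then $\operatorname{diam}P_I\le(s^{\log s}+1)(88\log^2\Delta+1)$.*

In the other direction, let $P$ be nonempty and nondegenerate, and multiply $b$ by $\Delta\cdot\Delta!$. The new right–hand side is deep and all vertices become integral. The new integer hull is then a dilate of $P$. Together with Theorem 1.2 this shows the following.

**Corollary 4.4** *The diameters of the integer hulls with deep right–hand side are bounded by a polynomial in $n$ and $\log\Delta$ if and only if the same holds for the nondegenerate polyhedra $\{x\ge0:Ax=b\}$ with integral data.*

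## 5 Continuous Variables

We prove Theorem 1.3 by adapting Section 2. The new feature is that all points of an edge may be feasible.

Let $\mathcal F=\{x\in\mathbb R^n_+:Wx-r\in M\mathbb Z^s\}$ and $Q=\operatorname{conv}\mathcal F$, and let $\omega$ be the largest absolute value of an entry of $W$. Choose an integer $\ell\ge1$ such that $2^\ell$ is at least $M$, at least $(n\omega+1)^s$, and at least the absolute value of every subdeterminant of $W$. We can take $\ell$ polynomial in the encoding length. We shall show that $\operatorname{diam}Q=\mathcal O(n^3\ell^2)$.

On $\mathcal F\cap[0,M]^n$ the vector $Wx$ takes at most $2^\ell$ values. So this set is a finite union of polytopes, and $Q$ is a polyhedron with recession cone $\mathbb R^n_+$.

For $i=0,\dots,n$, let $\mathcal F_i$, $Q_i$, and $L_i$ arise by deleting the first $i$ coordinates from $\mathcal F$, $Q$, and $L=\{z\in\mathbb R^n:Wz\in M\mathbb Z^s\}$. The group $L_i$ is the sum of a compact set and $M\mathbb Z^{n-i}$, so it is closed. The set $\mathcal F_i$ is the nonnegative part of a coset of $L_i$. Lifts of points are defined as before, and vertices lift to vertices.

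A vertex $x$ of $Q$ is also a vertex of $\{y\ge0:Wy=Wx\}\subseteq\mathcal F$, whose right–hand side is integral. By Cramer's rule its nonzero entries are at least $\eta=2^{-\ell}$. They are less than $M$, since $Me_j\in L$. The same bounds hold for the vertices of every $Q_i$.

**The descent.** We run Algorithm 2.5 with $k=n$, using

$$\Phi_i(y)=\sum_{j>i}\ln(1+y_j/\eta),\qquad h(y)=\sum_{j>i}\frac{y_j}{\eta+x_j}.$$

For $c$ we take a perturbation of $h$ with $c_i=0$ and $c_j>0$ for $j>i$. We choose it to be injective on the projections of the vertices of $Q_{i-1}$, and to preserve all strict inequalities between their $h$–values. Lemma 2.2(a) and the existence of an improving neighbor follow as before.

For adjacent vertices $x,y$, neither $2x-y$ nor $2y-x$ is feasible. So there are indices $p\ne q$ with $y_p>2x_p$ and $x_q>2y_q$, and one of them differs from $i$. Put $\rho_j=(\eta+y_j)/(\eta+x_j)$. Nonzero entries are at least $\eta$, which gives $\rho_p\ge\frac32$ and $\rho_q\le\frac23$.

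As in Lemma 2.2(b), each step lowers the potential by at least $\min\{\psi(\frac32),\psi(\frac23)\}>0$. Initially the potential is $\mathcal O(n\ell)$. Hence $\mathcal O(n\ell)$ edges are chosen in Step 4.

**The lifts.** The group $L_i$ meets the direction line of a bounded edge of $Q_i$ either in a lattice or in the whole line. Accordingly we call the edge *discrete* or *continuous*.

A discrete edge has lattice length $T<2^\ell$. To see this, choose a preimage in $\mathcal F\cap[0,M]^n$ for each of its $T+1$ feasible points. If two preimages had the same value of $Wx$, the segment between them would lie in $\mathcal F$, and the edge would be continuous.

When we lift an edge from $Q_i$ to $Q_{i-1}$, there are three cases.

*Case 1. $L_{i-1}$ contains the line $\mathbb Re_i$.*

Then $\mathcal F_{i-1}=\mathbb R_+\times\mathcal F_i$. The lift is one edge of the same type and, if discrete, of the same lattice length.

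*Case 2. $L_{i-1}\cap\mathbb Re_i=d_i\mathbb Ze_i$ with $d_i>0$, and the edge is discrete.*

The feasible points above the edge have the form (1). All edges of the lift are discrete, and Lemma 2.3 applies.

*Case 3. $L_{i-1}\cap\mathbb Re_i=d_i\mathbb Ze_i$ with $d_i>0$, and the edge is continuous.*

The vectors of $L_{i-1}$ above the direction line of the edge form an uncountable closed subgroup of a plane. This subgroup contains a line, which is not $\mathbb Re_i$. So the feasible points above the edge have the form (1), with $t$ now ranging over a real interval. By symmetry we may assume $\beta\ge0$.

The lowest feasible points form the graph of the fractional part of $\alpha+\beta t$. If $\beta=0$, or if this function has no zero, the lift is a single edge. Otherwise every vertex of the lift lies over an end of the interval, over the first zero, or over the last zero. The lift thus has at most three edges. Only an edge of slope $\beta$ can be continuous, so at most one is.

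By Cases 1 and 2, the proof of Proposition 2.4 applies to discrete edges, and their full lifts have at most $4+11n\ell$ edges. By Cases 1 and 3, the full lift of a continuous edge has at most $1+3n(4+11n\ell)$ edges. Every vertex of $Q$ is therefore joined to the full lift of the point $Q_n$ by $\mathcal O(n\ell)\cdot\mathcal O(n^2\ell)$ edges. This proves Theorem 1.3.

## 6 Concluding Remarks

Between two vertices of a corner polyhedron there is always a short sequence of steps in irreducible directions, and an arbitrary augmentation oracle suffices to find it. For deep right–hand sides, a polynomial diameter bound for integer hulls is now equivalent to the corresponding bound for linear programs.

We do not know whether the factor $k$ in Theorem 1.1 is necessary. It enters only through Proposition 2.4, since the descent itself takes $\mathcal O(\log D)$ steps in total.

Our proof of Theorem 1.2 needs $b$ to be deep. A free variable must have room to run through a whole period of the group, and for an arbitrary right–hand side the remaining constraints may prevent this.

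Finally, Algorithm 2.5 leads from a known vertex to the distinguished one. To optimize, one would have to traverse such a path backwards without knowing its other end. Whether (AUG) for a fixed group problem suffices to optimize over it in polynomial time, as it does for 0/1–programs [SWZ95], is a question we leave open.
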